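# Dimension-Free Near-Optimality of Decomposition Techniques for Bias-Free ReLU Networks With Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider networks with one hidden layer of rectified linear units (ReLUs) without thresholds, trained on the unregularized expected square error. The inputs are standard Gaussian, and the target is any square integrable random variable. We study decomposition methods that modify a bounded number of hidden units at a time and recompute all the output weights. We prove that if a network has $N\ge C_0K^{30}/\varepsilon^2$ units, with $0<\varepsilon\le1$, and no change of 14 of them lowers the error, then its error is at most $1+\varepsilon$ times that of the best network with $K$ units. The constant $C_0$ is absolute. The bound does not depend on the input dimension, or on the size, signs, or separation of the weights. A method that obtains half of the best decrease available from such changes approaches this error level at a linear rate from every starting point. If the comparison is restricted to units from a finite pool, each iteration requires only polynomially many linear least-squares problems. Working sets of one or two units give no such guarantee at any width, already in dimension two.**

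***Index Terms*— Block minimizers, decomposition techniques, extreme learning machine (ELM), global optimization, ReLU networks, working set selection.**

## I. Introduction

The training of a network with one hidden layer is a linear least-squares problem in the output weights and a nonconvex problem in the input weights. The extreme learning machine (ELM) [2] solves only the first problem, with input weights drawn at random. This can require very many units. For inputs distributed uniformly on a sphere, a number of random units that is polynomial in the dimension cannot give a vanishing error, even when the target is a single ReLU [3].

Grippo, Manno, and Sciandrone [1] proposed to alternate the global minimization in the output weights with minimizations in small blocks of input weights. They proved that the limit points are stationary. Their experiments suggest more: decomposition appears to escape poor local minimizers and to be accurate with few units. This raises a question about the quality of the points that decomposition reaches. If no small block of hidden units can be improved, how far can the network be from a global solution?

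Local optimality alone gives no answer. For ReLU networks with Gaussian inputs, nonglobal local minimizers are common [4], and a fixed target with three units can have them at every width from three on [5]. The local convergence theory of [6] requires positive output weights, separated target units, and a small initial error.

Two other lines of work are closer to our question. Greedy methods add one globally optimized unit at a time [7]–[9]. They compete with any comparison network, up to an additive term proportional to the squared $\ell_1$ norm of its output weights. This norm can be arbitrarily large for a network of three units and unit $L^2$ norm. Moreover, these bounds do not give zero error at a finite width.

Exchange methods for sparse regression delete and insert features at a fixed width [10], [11]. They compete with the best $K$ features when the width exceeds $K$ by a factor that depends on a restricted condition number. For ReLUs this number is infinite, since two units can be arbitrarily close. For general features, subset selection remains hard even when extra features are allowed [12].

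In this paper, we show that the structure of ReLUs can replace both the bound on the weights and the condition number. We consider networks without thresholds and the expected square error under Gaussian inputs. Let $F(W)$ be the error of the input weights $W$ after minimization in the output weights, and let $F_K^*$ be the infimum of the error over networks with $K$ units. If $W$ has $N\ge C_0K^{30}/\varepsilon^2$ units and cannot be improved by changing 14 of them, then

$$F(W)\le(1+\varepsilon)F_K^*. \tag{1}$$

This holds for every target and in every dimension, with the same constant. In particular, if the target is a network with $K$ units, every such $W$ is a global minimizer. We also prove a quantitative form of (1), which yields linear convergence to this level from any starting point. We are not aware of a published guarantee of this kind.

The exponent 30 has not been optimized, and the result is a structural one. The comparison with all networks of $K$ units requires a global search over two directions at each iteration, for which we do not provide an efficient method. The comparison with a finite pool of units requires only linear algebra.

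Several ideas in the proofs come from earlier work. The balance between a deletion cost and an insertion gain follows [10] and [11], and Lemma 3 plays the role of a bound on the submodularity ratio of [13]. Test functions of high degree were used to isolate separated units in [6]. Random projections and the multiscale clustering of close units appear in [14]. Replacing a cluster by its moments is the idea of multipole methods [15], and the gluing of first-order Taylor data goes back to Whitney [16]. Lemma 4 is an inequality of Bernstein type; inequalities of this type for quasi-uniform weights are given in [17]. Our contribution is a pair of merging and insertion estimates that hold for arbitrary configurations of units, with no dependence on the dimension.

Section II introduces the notation, and Section III defines the working sets. In Section IV, we state an algorithm model and establish the main results. Section V gives an explicit algorithm for a finite pool. Section VI shows that working sets of two units are too small, and Section VII concludes. The technical lemmas are proved in Appendixes A–C.

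## II. Notation and Preliminary Background

Let $x$ be a standard Gaussian vector in $R^n$, with $n\ge2$. Let $y$ be any square integrable random variable on the same probability space. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of $L^2$, $|\cdot|$ for the Euclidean norm, and $S$ for the unit sphere of $R^n$. The letter $C$ denotes absolute constants, whose value may change from line to line.

The activation function is $g(t)=\max\{t,0\}$. Since it is positively homogeneous, we take the input weights in $S$. For $W=(w_1,\ldots,w_N)\in S^N$ and $\lambda\in R^N$, the error function is

$$E(\lambda,W)=\Big\|y-\sum_{j=1}^N\lambda_jg(w_j^Tx)\Big\|^2. \tag{2}$$

Eliminating the output weights, as in [18], we set

$$F(W)=\min_\lambda E(\lambda,W),\qquad F_K^*=\inf_{V\in S^K}F(V). \tag{3}$$

We denote by $f_W$ the network that attains $F(W)$. When convenient, $W$ also denotes the set of its components.

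Let $\mathcal L$ be the space of linear functions of $x$. For $v\in S$ and $w,p\in R^n$, define

$$h_w=|w^Tx|,\qquad a_{v,p}=\operatorname{sign}(v^Tx)\,p^Tx,\qquad A_v=\{a_{v,p}:p\in R^n\}. \tag{4}$$

These functions are even in $x$, and hence orthogonal to $\mathcal L$. We have $h_v=a_{v,v}$, $A_{-v}=A_v$, and $g(v^Tx)=(h_v+v^Tx)/2$.

For $\delta\ge0$, we introduce the weighted size

$$|p|_{v,\delta}=\delta^{3/2}|p^Tv|+\delta^{1/2}|p_\perp|,\qquad p_\perp=p-(p^Tv)v. \tag{5}$$

For $v,v'\in S$, we then have

$$\|a_{v,p}-a_{v',p}\|\le C|p|_{v,\delta}\quad\text{if }|v-v'|\le\delta. \tag{6}$$

Indeed, the two functions differ only on a double wedge of angle $\alpha\le C\delta$. The wedge has probability $\alpha/\pi$, and on it they differ by $2|p^Tx|$. Conditionally on the wedge, the second moments of $v^Tx$ and $p_\perp^Tx$ are at most $C\alpha^2$ and $C|p_\perp|^2$, respectively.

Applying (6) to the vector $v+sp$, with $v'=(v+sp)/|v+sp|$, we obtain

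$$\Big\|\frac{h_{v+sp}-h_v}{s}-a_{v,p}\Big\|\le Cs^{1/2}|p|^{3/2}\quad\text{if }s>0,\ s|p|\le\tfrac12. \tag{7}$$

Thus, up to a linear function, every element of $A_v$ is a limit of networks with two units.

## III. Block Minimizers and Working Sets

We call $W$ a *$q$-block minimizer* if $F(W)\le F(W')$ for every $W'\in S^N$ that differs from $W$ in at most $q$ components. Each block therefore consists of $q$ hidden units together with all the output weights. Blocks containing both input and output weights are mentioned, but not analyzed, in [1].

Only a few working sets will be needed. They are obtained by clustering the input weights.

### A. Clusters

For $v,w\in S$, let $d(v,w)=\min\{|v-w|,|v+w|\}$. The distance between two sets of points is the smallest distance between their elements.

Consider points $w_1,\ldots,w_M\in S$, possibly repeated, and a threshold $\tau>0$. Start from the singletons $\{1\},\ldots,\{M\}$. As long as two current sets are at distance at most $\tau$, merge two closest sets, breaking ties arbitrarily.

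At each merge, select a closest pair of points, called the *link*. If necessary, reverse the signs of all the points in one of the two sets, so that the link satisfies $|w_j-w_l|=d(w_j,w_l)$. These reversals leave $h_{w_j}$ and $A_{w_j}$ unchanged, and they are not applied to the network itself.

Every set that appears in this process is a *cluster*, and the sets that remain at the end are *roots*. There are at most $2M$ clusters. For a cluster $T$ that is not a root, $T^+$ is the set into which $T$ is merged, and $\gamma_T$ is the length of that link. For a root, we set $\gamma_T=\tau$. Finally, $v_T$ is any point of $T$, with its final sign.

The lengths of the links are nondecreasing. Hence $\gamma_{T'}\le\gamma_T$ whenever $T'\subset T$, and

$$d(w_j,w_l)\ge\gamma_T\quad\text{for }j\in T,\ l\notin T, \tag{8}$$

$$|w_j-v_T|\le(|T|-1)\gamma_T\ \text{ for }j\in T,\qquad|v_T-v_{T^+}|\le(|T^+|-1)\gamma_T. \tag{9}$$

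### B. Working Sets

Apply this process to $W\in S^N$, with $N\ge8$ and $\tau=2$, so that there is a single root. A cluster is *small* if it has at most seven elements. The maximal small clusters are called *cells*, and they partition $\{1,\ldots,N\}$.

Let each cell $B$ point to the cell $B'$ that contains the other end of the link through which $B$ is merged. There are two possibilities. If $B$ is merged with a small cluster, then that cluster is $B'$, the two cells point to each other, and together they have at least eight elements. Otherwise, $B'$ was merged before $B$. In both cases $\gamma_{B'}\le\gamma_B$. Deleting one pointer in each mutual pair, we obtain rooted trees of cells, each containing at least eight indices.

While a tree contains at least eight indices, perform the following steps.

1) Choose a cell $B_0$ whose subtree contains at least eight indices, while the subtree of each child contains at most seven.
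2) Collect the subtrees of the children one at a time, and $B_0$ itself last. Stop as soon as at least eight indices have been collected.
3) Remove the collected cells. Their union is a *working set* $J$, with *center* $c_J=v_{B_0}$.

*Lemma 1:* The construction gives at least $N/21$ disjoint working sets. Each is a union of cells, satisfies $8\le|J|\le14$, and

$$d(v_B,c_J)\le56\,\gamma_B\quad\text{for every cell }B\subset J. \tag{10}$$

*Proof:* Every collected piece has at most seven indices, so $|J|\le14$. Each tree yields $l\ge1$ working sets and leaves at most seven indices, so it has at most $21l$ indices. The path from $B$ to $B_0$ visits at most eight cells. Their diameters are at most $6\gamma_B$, and consecutive cells are at distance at most $\gamma_B$. This gives (10). ■

## IV. Algorithm Model Based on Decomposition

For a working set $J$ of $W$ and two directions $v,v'\in S$, define

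$$\mathcal E_J=\mathcal L+A_{c_J}+\operatorname{span}\{h_{w_j}:j\notin J\}, \tag{11}$$

$$R(J,v,v')=\operatorname{dist}^2(y,\ \mathcal E_J+A_v+A_{v'}). \tag{12}$$

Computing (12) is a linear least-squares problem with at most $N+4n$ unknowns.

Every element of the space in (12) is a limit of networks that keep the units outside $J$ and use eight new ones. By (7), two units suffice for each of $A_{c_J}$, $A_v$, and $A_{v'}$. Two more represent the remaining linear function, because $u^Tx=g(u^Tx)-g(-u^Tx)$. Since $|J|\ge8$, we get

$$\inf\{F(W'):w_j'=w_j\text{ for all }j\notin J\}\le R(J,v,v'). \tag{13}$$

Let $\mathcal P\subseteq S$ be a nonempty *pool* of directions, possibly the whole sphere. We denote by $R_{\mathcal P}(W)$ the infimum of (12) over the working sets $J$ and over $v,v'\in\mathcal P\cup W$.

The analysis rests on two lemmas. The first shows that some working set can be merged into its center at a small cost. It is proved in Appendix B.

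*Lemma 2:* Let $N\ge42K$, $W\in S^N$, and $V\in S^K$. There exist a working set $J$ and finitely many functions $z_i$, each belonging to $A_v+A_{v'}$ for some $v,v'\in W$, such that $f_W-\sum_iz_i\in\mathcal E_J$ and

$$\Big(\sum_i\|z_i\|\Big)^2\le C\,\frac{(\log N)^{11}}{N}\,\big(F(W)+F(V)\big). \tag{14}$$

■

The second shows that two directions recover a polynomial fraction of the improvement offered by $K$ units. It is proved in Appendix C.

*Lemma 3:* Let $J$ be a working set of $W$, and let $e=\operatorname{dist}^2(y,\mathcal E_J)$. For every $V\in S^K$,

$$e-F(V)\le CK^{29}\max_{v,v'\in V}\big(e-R(J,v,v')\big). \tag{15}$$

■

We can now establish the basic descent estimate.

*Proposition 1:* In the setting of Section II, there is an absolute constant $C_0$ with the following property. Let $K\ge1$, $0<\varepsilon\le1$, and

$$N\ge C_0K^{30}/\varepsilon^2. \tag{16}$$

If $W\in S^N$ and $V\in\mathcal P^K$ satisfy $F(W)>(1+\varepsilon)F(V)$, then

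$$F(W)-R_{\mathcal P}(W)\ge\frac{F(W)-F(V)}{C_0K^{29}}. \tag{17}$$

*Proof:* Take $J$ and the functions $z_i$ from Lemma 2, and set $s=\sum_i\|z_i\|$. Let $r$ be the residual of the projection of $y$ on $\mathcal E_J$, and let $e=\|r\|^2$. Define

$$\Gamma=\max_{v,v'\in V\cup W}\big(e-R(J,v,v')\big),\qquad R=e-\Gamma,$$

so that $R_{\mathcal P}(W)\le R$.

Adding the best multiple of a nonzero $z_i$ to the projection lowers the error by $\langle r,z_i\rangle^2/\|z_i\|^2$. Hence $|\langle r,z_i\rangle|\le\sqrt\Gamma\,\|z_i\|$. Since $r$ is orthogonal to $\mathcal E_J$,

$$e=\Big\langle r,\ y-f_W+\sum_iz_i\Big\rangle\le\frac{e+F(W)}2+s\sqrt\Gamma.$$

It follows that $e\le F(W)+\Gamma/2+2s^2$, that is,

$$R\le F(W)-\Gamma/2+2s^2. \tag{18}$$

Let $\kappa=CK^{29}\ge1$ be the factor in (15). Then $R-F(V)\le e-F(V)\le\kappa\Gamma$. With $\Delta=F(W)-F(V)$, (18) gives

$$\Big(1+\frac1{2\kappa}\Big)\big(R-F(V)\big)\le\Delta+2s^2. \tag{19}$$

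By assumption, $F(W)+F(V)\le3\Delta/\varepsilon$. By (16),

$$\frac{(\log N)^{11}}N\le CN^{-29/30}\le CC_0^{-29/30}\varepsilon K^{-29}.$$

Therefore (14) implies $2s^2\le\Delta/(4\kappa)$ if $C_0$ is large enough. From (19), we obtain $F(W)-R\ge\Delta/(4\kappa+2)$. This proves (17) for large $C_0$. ■

*Proposition 2:* In the setting of Section II, suppose that $0<\varepsilon\le1$ and that (16) holds. Then every 14-block minimizer $W\in S^N$ satisfies

$$F(W)\le(1+\varepsilon)F_K^*.$$

In particular, if $y$ is a ReLU network with $K$ units and no thresholds, then $F(W)=0$.

*Proof:* Take $\mathcal P=S$. By (13) and $|J|\le14$, we have $R_{\mathcal P}(W)\ge F(W)$. Proposition 1 then excludes $F(W)>(1+\varepsilon)F(V)$ for every $V\in S^K$. ■

A block minimizer need not be reached, since the infimum over a block may not be attained. The following model only requires a sufficient decrease.

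---

**Algorithm 1** Algorithm Model

**Data:** a pool $\mathcal P\subseteq S$ and any $W^0\in S^N$, for instance the random weights of an ELM.

**For** $k=0,1,\ldots$

- **Step 1** *(Input weights)* Obtain $W^{k+1}$ by modifying at most 14 components of $W^k$.
- **Step 2** *(Output weights)* Compute a global minimizer $\lambda^{k+1}$ of $E(\cdot,W^{k+1})$.

**End For**

---

*Condition 1:* For all $k$,

$$F(W^{k+1})\le\min\Big\{F(W^k),\ \frac{F(W^k)+R_{\mathcal P}(W^k)}2\Big\}.$$

■

By (13), this condition can always be met. It holds, in particular, if Step 1 obtains at least half of the best decrease available from changing 14 units.

*Proposition 3:* In the setting of Section II, suppose that $0<\varepsilon\le1$ and that (16) and Condition 1 hold. Then, for all $k$,

$$F(W^k)\le(1+\varepsilon)\inf_{V\in\mathcal P^K}F(V)+\exp\Big(-\frac{k}{2C_0K^{29}}\Big)F(W^0). \tag{20}$$

*Proof:* Fix $V\in\mathcal P^K$. As long as $F(W^k)>(1+\varepsilon)F(V)$, Proposition 1 and Condition 1 give

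$$F(W^{k+1})-F(V)\le\Big(1-\frac1{2C_0K^{29}}\Big)\big(F(W^k)-F(V)\big).$$

Once $F(W^k)\le(1+\varepsilon)F(V)$, this bound persists by monotonicity. Taking the infimum over $V$ proves (20). ■

The algorithm does not use $K$ or $\varepsilon$, so (20) holds simultaneously for all pairs satisfying (16). The bound is also preserved if steps that do not increase $F$, such as local descent steps on single units, are inserted between the iterations.

## V. Decomposition Algorithm for a Finite Pool

When $\mathcal P$ consists of $M$ directions, Condition 1 can be enforced without solving any nonconvex problem.

---

**Algorithm 2** Decomposition Algorithm

**Data:** a finite pool $\mathcal P$ and $W^0\in S^N$.

**For** $k=0,1,\ldots$

- **Step A** Construct the working sets of $W^k$ as in Section III.
- **Step B** Solve (12) for every working set and every pair $v,v'\in\mathcal P\cup W^k$. Let $R$ be the smallest value, attained by a function $\hat f$ for the working set $J$. If $R\ge F(W^k)$, terminate.
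- **Step C** Replace the three terms of the form $a_{v,p}$ in $\hat f$ by the difference quotients in (7). Choose $s$ so small that the resulting network is within $\sqrt{(F(W^k)+R)/2}-\sqrt R$ of $\hat f$.
- **Step D** Obtain $W^{k+1}$ by placing the eight new units in positions of $J$, and recompute all the output weights.

**End For**

---

*Proposition 4:* Under the assumptions of Section II and (16), with $0<\varepsilon\le1$, the iterates of Algorithm 2 satisfy (20), where the sequence is continued as a constant after termination. Each iteration solves at most $N(M+N)^2$ linear least-squares problems with at most $N+4n$ unknowns.

*Proof:* The choice at Step C is possible by (7). By the triangle inequality, the resulting network has error at most $(F(W^k)+R)/2$. Thus Condition 1 holds, and it also holds after termination. The count follows because there are at most $N/8$ working sets. ■

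The target enters only through its inner products with linear functions and with the functions $a_{v,p}$. If $y$ is a given ReLU network without thresholds, all the required inner products are elementary Gaussian integrals.

For example, let $y$ be a trained ELM of this form with $M$ units, and let $\mathcal P$ be its hidden layer. Then $O(K^{29}\log(1/\eta))$ iterations give a network of width $O(K^{30}/\varepsilon^2)$ whose error is at most $1+\varepsilon$ times that of the best $K$ units of the ELM, plus $\eta\|y\|^2$. Exhaustive search would examine $\binom MK$ subsets. The units produced need not belong to the pool. These counts refer to exact real arithmetic, and we do not bound the precision required.

## VI. Working Sets of One or Two Units

The algorithm implemented in [1] modifies one hidden unit at a time. We now show that Proposition 2 fails for such small blocks, even when each block is minimized globally together with all the output weights.

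*Proposition 5:* Let $n=2$. For every $N\ge2$ and $\eta>0$, there exist a target $y$ and a 2-block minimizer $W\in S^N$ such that $F(W)=1$ and $F_5^*\le\eta^2$.

*Proof:* Choose $W$ so that the kink lines $\{w_j^Tx=0\}$ are distinct and differ from the $x_1$-axis. Let $f_0$ be the sum of the $N$ units, normalized so that $\|f_0\|=1$. Choose a double cone $U_0=\{|x_2|\le s_0|x_1|\}$ and double cones $U_j$ around the kink lines, which meet only at the origin.

For $0<\delta<s_0/4$, take five distinct points $s_i\in[-\delta,\delta]$ and set

$$r=\sum_{i=1}^5\sigma_i\,g(x_2-s_ix_1),\qquad\sum_i\sigma_i=\sum_i\sigma_is_i=0.$$

These functions are even, vanish outside the double cone $\{|x_2|\le\delta|x_1|\}$, and form a space of dimension three. We can therefore choose $r$ with $\|r\|=1$ that is orthogonal to the linear functions on one half of this cone. By evenness, the same holds on the other half.

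Set $y=r+\eta f_0$. Then $F_5^*\le\eta^2$. Also $F(W)=1$, because $r$ is orthogonal to every unit whose kink line is outside $U_0$.

Now replace two units of $W$. Let $f$ be any network on the new units, and set $u=f-\eta f_0$. Then

$$\|y-f\|^2=1-2\langle r,u\rangle+\|u\|^2. \tag{21}$$

If no new kink line lies in $U_0$, then $\langle r,u\rangle=0$, and (21) is at least 1.

Otherwise, for one of the two replaced indices $j$, the cone $U_j$ contains no kink line of $f$. On each half of $U_j$, the function $u$ is a linear function minus a fixed positive multiple of $\eta\,g(w_j^Tx)$. Hence $\|u\|\ge c_1\eta$. Here and below, the constants $c_i>0$ depend only on $W$ and on the cones.

The functions $s\mapsto u(\pm1,s)$ are continuous and piecewise affine on $[-s_0,s_0]$, with at most two knots. On each piece of length at least $s_0/4$, they are bounded by $c_2\|u\|$. A shorter piece that meets $[-\delta,\delta]$ lies between two such pieces, so the same bound holds on it. Therefore $|\langle r,u\rangle|\le c_3\delta^{1/2}\|u\|$. Choosing $\delta$ so that $2c_3\delta^{1/2}\le c_1\eta$, we find again that (21) is at least 1. ■

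## VII. Conclusion

We have shown that decomposition with bounded working sets and exact output weights has a global approximation guarantee for ReLU networks without thresholds under Gaussian inputs. At a width polynomial in $K$ and independent of the dimension, a network that cannot be improved on any block of 14 units is almost as accurate as the best network with $K$ units. The smallest block size with this property lies between 3 and 14.

The law of $x$ enters the proofs only through inner products of positively homogeneous functions of degree one. Proposition 2 therefore also holds for every spherically symmetric law with a finite nonzero second moment, and for its nonsingular linear images.

Our results do not cover thresholds, sigmoidal activations, or the error on a finite training set, which is the setting of [1]. These cases remain open. It would also be of interest to know whether a width nearly linear in $K$ suffices in every dimension.

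## Appendix A

We collect here the tools used in the proofs of Lemmas 2 and 3.

*Functions on the sphere.* For $\chi\in C^1(S)$, let $D\chi(v)$ be the gradient at $v$ of the extension of $\chi$ that is positively homogeneous of degree one. Then $v^TD\chi(v)=\chi(v)$, and the tangential part of $D\chi(v)$ is the spherical gradient.

Let $\partial$ denote differentiation along a great circle of unit speed. For $\chi\in C^2(S)$ and $0<\rho\le1$, set

$$\|\chi\|_{(\rho)}=\max_{i=0,1,2}\rho^i\sup|\partial^i\chi|,$$

where the supremum is over all points and all great circles. We have $|D\chi|\le2\rho^{-1}\|\chi\|_{(\rho)}$ and

$$\big|p^T\big(D\chi(v)-D\chi(v')\big)\big|\le C\rho^{-3/2}\|\chi\|_{(\rho)}\,|p|_{v,\delta}\quad\text{if }|v-v'|\le\delta. \tag{22}$$

To see this, assume $\|\chi\|_{(\rho)}=1$. The Hessian of the extension has norm at most $2\rho^{-2}$ on $S$, so

$$|D\chi(v)-D\chi(v')|\le C\min\{\rho^{-1},\delta\rho^{-2}\}\le C\delta^{1/2}\rho^{-3/2}.$$

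The component along $v$ equals $\chi(v)-\chi(v')-(v-v')^TD\chi(v')$. Integrating the last estimate along the shortest arc from $v'$ to $v$ bounds it by $C\delta^{3/2}\rho^{-3/2}$. This proves (22).

Next, let $t=v^Tw$. We have $d(v,w)^2/2\le1-t^2\le d(v,w)^2$, $(\partial t)^2\le1-t^2$, and $\partial^2t=-t$. Hence, for integers $L\ge3$ and $L+2\le l\le6L$,

$$|\partial^it^l|\le CL^{i/2}(1+X)e^{-X/2},\qquad X=L(1-t^2),\quad i=0,1,2. \tag{23}$$

We also need cutoff functions. Fix a smooth $\beta:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/4]$ and to 0 on $[1,\infty)$. For a finite set $T\subset S$ and $0<\gamma\le2$, define

$$\omega_{T,\gamma}(w)=1-\prod_{u\in T\cup(-T)}\big(1-\beta(|w-u|^2/\gamma^2)\big).$$

This function is even. It equals 1 where $d(w,T)\le\gamma/2$ and vanishes where $d(w,T)\ge\gamma$. Moreover, $\|\omega_{T,\gamma}\|_{(\rho)}\le C$ for $\rho\le\min\{1,\gamma/|T|\}$.

*The dual space.* Let $\mathcal R$ be the closed span of the functions $h_w$ in $L^2$. By (7), it contains every $A_v$. To $r\in\mathcal R$ we associate the even function $\varphi_r(w)=\langle r,h_w\rangle$ on $S$. These functions form a Hilbert space $\mathcal H$, with $\|\varphi_r\|_{\mathcal H}=\|r\|$. By (6) and (7), $\varphi_r\in C^1(S)$ and

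$$p^TD\varphi_r(v)=\langle r,a_{v,p}\rangle. \tag{24}$$

The reproducing kernel of $\mathcal H$ is [19]

$$\langle h_v,h_w\rangle=\frac2\pi\Big(\sqrt{1-t^2}+t\arcsin t\Big)=\sum_{m\ge0}\mu_mt^{2m},\qquad t=v^Tw.$$

Its second derivative in $t$ is $(2/\pi)(1-t^2)^{-1/2}$. The binomial series therefore gives

$$C^{-1}(1+m)^{-5/2}\le\mu_m\le C(1+m)^{-5/2}. \tag{25}$$

For a form $P(w)=\sum_{|\alpha|=l}P_\alpha w^\alpha$, the Bombieri norm [20] is defined by $[P]^2=\sum_\alpha P_\alpha^2\,\alpha!/l!$. It is the Frobenius norm of the associated symmetric tensor. It is thus orthogonally invariant, satisfies $[PQ]\le[P][Q]$, and has reproducing kernel $(v^Tw)^l$. For an integer $L\ge0$, set

$$\|\varphi\|_L^2=\inf\Big\{\sum_{m\ge L}\frac{[P_m]^2}{\mu_m}\ :\ \varphi=\sum_{m\ge L}P_m\text{ on }S,\ P_m\text{ a form of degree }2m\Big\}.$$

By the standard description of the space associated with a sum of kernels [21], we have $\|\varphi\|_{\mathcal H}=\|\varphi\|_0\le\|\varphi\|_L$.

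*Cluster moments.* Consider points $w_j$ clustered as in Section III-A, and real coefficients $\sigma_j$. Define

$$p_T=\sum_{j\in T}\sigma_jw_j,\qquad\nu_T=|p_T|_{v_T,\gamma_T}.$$

The vector $p_T$ is additive under merges, and $a_{v,p}$ is linear in $p$. Hence, for every cluster $T$,

$$\sum_{j\in T}\sigma_jh_{w_j}=a_{v_T,p_T}+\sum_{U\subsetneq T}\big(a_{v_U,p_U}-a_{v_{U^+},p_U}\big), \tag{26}$$

where $U$ ranges over clusters. In the same way, for $\chi\in C^1(S)$,

$$\sum_{j\in T}\sigma_j\chi(w_j)=p_T^TD\chi(v_T)+\sum_{U\subsetneq T}p_U^T\big(D\chi(v_U)-D\chi(v_{U^+})\big). \tag{27}$$

*Lemma 4:* Let $f=\sum_{j=1}^M\sigma_jh_{w_j}$, with $w_j\in S$. For every even $\chi\in C^2(S)$ and $0<\rho\le1$,

$$\Big|\sum_{j=1}^M\sigma_j\chi(w_j)\Big|\le CM^9\rho^{-3/2}\|\chi\|_{(\rho)}\|f\|. \tag{28}$$

*Proof:* Cluster the points with $\tau=1/(20M^2)$. We first show that every cluster satisfies

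$$\nu_T\le CM^5\|f\|. \tag{29}$$

Write $v=v_T$, $p=p_T$, and $\gamma=\gamma_T$. We may assume $\gamma>0$. For $j\in T$, we have $|w_j-v|\le M\gamma\le1/20$, and hence $w_j^Tv\ge1/2$.

Decompose $x=sv+z$, with $z$ orthogonal to $v$. For fixed $z$, the function $s\mapsto f(sv+z)$ is piecewise affine. Each $j$ with $w_j^Tv\ne0$ contributes the knot $s_j=-w_j^Tz/w_j^Tv$. For a smooth compactly supported $\zeta$,

$$\int f(sv+z)\,\zeta''(s)\,ds=2\sum_{j:\,w_j^Tv\ne0}\sigma_j|w_j^Tv|\,\zeta(s_j). \tag{30}$$

For $j\in T$ and $l\notin T$, the difference $s_j-s_l$ is a centered Gaussian variable with standard deviation $|w_j/w_j^Tv-w_l/w_l^Tv|$. This is at least $\gamma$, by (8) and because the projection on the unit ball is nonexpansive. For $j\in T$, the standard deviation of $s_j$ is at most $2M\gamma$.

Set $\delta=\gamma/(10M^2)$ and $b=10M^{3/2}\gamma\le1/2$. Consider the following events.

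1) Every knot from $T$ is at distance at least $\delta$ from every knot not from $T$. This has probability at least $0.9$.
2) All the knots from $T$ lie in $[-b,b]$. This has probability at least $0.96$, by Chebyshev's inequality.
3) $|p^Tz|\ge|p_\perp|/2$. This has probability at least $0.6$.

Their intersection has probability at least $0.46$. By Markov's inequality, it contains a $z$ with $\int_{-1}^1f(sv+z)^2ds\le C\|f\|^2$.

For this $z$, choose a smooth $\zeta$ that equals 1 at the knots from $T$, vanishes at distance $\delta$ or more from them, and satisfies $|\zeta^{(i)}|\le C\delta^{-i}$ for $i\le2$. Its support lies in $[-1,1]$ and has measure at most $2M\delta$. For the test functions $\zeta(s)$ and $s\zeta(s)$, the right-hand side of (30) is $2p^Tv$ and $-2p^Tz$, respectively. The Cauchy–Schwarz inequality gives

$$|p^Tv|\le CM^{1/2}\delta^{-3/2}\|f\|,\qquad|p_\perp|\le CM^{1/2}b\,\delta^{-3/2}\|f\|.$$

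This proves (29).

Now sum (27) over the roots. By (9) and (22), a cluster $U$ that is not a root contributes at most $C\rho^{-3/2}\|\chi\|_{(\rho)}M^{3/2}\nu_U$. A root $T$ contributes at most $2\rho^{-1}\|\chi\|_{(\rho)}|p_T|$, where $|p_T|\le\tau^{-3/2}\nu_T\le CM^3\nu_T$. There are at most $2M$ clusters, so (28) follows from (29). ■

## Appendix B

*Proof of Lemma 2:* Let $f$ be the even part of $f_W-f_V$, and write

$$f=\sum_{j=1}^N\sigma_jh_{w_j}+\sum_{i=1}^K\sigma_i'h_{v_i},$$

where $2\sigma_j$ are the output weights of $f_W$. Then $\|f\|^2\le2(F(W)+F(V))$. For an even function $\chi$ on $S$, set

$$\sigma(\chi)=\sum_j\sigma_j\chi(w_j)+\sum_i\sigma_i'\chi(v_i).$$

For $\varphi\in\mathcal H$, we have $|\sigma(\varphi)|\le\|\varphi\|_{\mathcal H}\|f\|$.

We use the clusters of $W$ from Section III-B, with the moments defined by the coefficients $\sigma_j$. Call a cell $B$ *clean* if $d(v_i,B)\ge\gamma_B/2$ for all $i$. By (8) and the triangle inequality, each $v_i$ violates this condition for at most one cell. Let $\mathcal T$ be the family of clusters that are contained in clean cells and have $\gamma_T>0$. Clusters with $\gamma_T=0$ have $\nu_T=0$. The main step is to prove

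$$\sum_{T\in\mathcal T}\nu_T^2\le C(\log N)^{11}\|f\|^2. \tag{31}$$

*Test functions.* Set $\Lambda=1500\log N$. For $T\in\mathcal T$, write $v=v_T$ and $\gamma=\gamma_T$. Let $L$ be the power of two with $\Lambda\le L\gamma^2<2\Lambda$. Choose

$$\xi=\pm\gamma^{3/2}v+\gamma^{1/2}u,\qquad u\in S,\quad u^Tv=0,$$

so that $\xi^Tp_T=\nu_T$. Define

$$\varphi_T(w)=\frac1L\sum_{m=L}^{2L-1}(v^Tw)^{2m-1}\,\xi^Tw.$$

Then $D\varphi_T(v)=\xi$.

Let $X=L(1-(v^Tw)^2)$. Since $L^{-1/2}\le\gamma$, we have $|\xi^Tw|\le\gamma^{3/2}(1+\sqrt X)$ and $|\xi|\le C\gamma^{3/2}L^{1/2}$. By (23),

$$|\partial^i\varphi_T(w)|\le C\gamma^{3/2}L^{i/2}e^{-X/4},\qquad i=0,1,2. \tag{32}$$

*The test functions detect the moments.* Take $\rho=L^{-1/2}$. By (32), $\rho^{-3/2}\|\varphi_T\|_{(\rho)}\le C\Lambda^{3/4}$. Since $|T|\le7$, (9), (22), and (27) give

$$\Big|\sum_{j\in T}\sigma_j\varphi_T(w_j)-\nu_T\Big|\le C\Lambda^{3/4}\sum_{U\subsetneq T}\nu_U.$$

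All the other points of $W$, and all the points of $V$, are at distance at least $\gamma/2$ from $T$. Their contribution to $\sigma(\varphi_T)$ is therefore exactly $\sigma(\chi)$, where $\chi=(1-\omega_{T,\gamma/2})\varphi_T$.

On the support of $\chi$ we have $d(v,w)\ge\gamma/4$, and hence $X\ge\Lambda/32$. Lemma 4, with $M\le2N$, and (32) yield

$$|\sigma(\chi)|\le CN^9\Lambda^{3/4}e^{-\Lambda/128}\|f\|\le C\|f\|/N.$$

We conclude that

$$\nu_T\le|\sigma(\varphi_T)|+\frac{C\|f\|}N+C\Lambda^{3/4}\sum_{U\subsetneq T}\nu_U. \tag{33}$$

*The test functions are almost orthogonal.* Regard each $\varphi_T$ as the sequence of forms that defines it, with the inner product associated with $\sum_m[P_m]^2/\mu_m$. Sequences with different values of $L$ involve different degrees and are orthogonal.

Consider $T,T'\in\mathcal T$ with the same $L$, and set $t=v^Tv'$. Differentiating the kernel $(v^Tv')^{2m}$ shows that the Bombieri inner product of $(v^Tw)^{2m-1}\xi^Tw$ and $(v'^Tw)^{2m-1}\xi'^Tw$ is

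$$\frac1{2m}\,t^{2m-1}\,\xi^T\xi'+\frac{2m-1}{2m}\,t^{2m-2}(\xi^Tv')(\xi'^Tv).$$

By (25) and the above bounds on $\xi$ and $\xi'$, the inner product of the two sequences is at most

$$C\Lambda^{3/2}e^{-L(1-t^2)/4}$$

in absolute value.

If $T$ and $T'$ are disjoint, then $L(1-t^2)\ge\Lambda/2$ by (8), and this bound is at most $C\Lambda^{3/2}/N$. Each $T$ meets at most 13 small clusters, and there are at most $2N$ clusters in all. Every absolute row sum of the Gram matrix is therefore at most $C\Lambda^{3/2}$. It follows that

$$\Big\|\sum_T\alpha_T\varphi_T\Big\|_{\mathcal H}^2\le C\Lambda^{3/2}\sum_T\alpha_T^2$$

for all real $\alpha_T$. Taking $\alpha_T=\sigma(\varphi_T)$, we get

$$\sum_{T\in\mathcal T}\sigma(\varphi_T)^2\le C\Lambda^{3/2}\|f\|^2. \tag{34}$$

For $l=1,\ldots,7$, let $s_l^2$ be the sum of $\nu_T^2$ over the clusters in $\mathcal T$ with $l$ elements. These clusters are disjoint, so (33) and (34) imply

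$$s_l\le C\Lambda^{3/4}\Big(\|f\|+\sum_{i<l}s_i\Big).$$

By induction, $s_l\le C\Lambda^{21/4}\|f\|$ for $l\le7$. This proves (31).

*Choice of the working set.* By Lemma 1, at least $N/21-K\ge N/42$ working sets consist of clean cells. By (31), one of them, say $J$, satisfies

$$\sum_{T\subset J,\ T\text{ small}}\nu_T^2\le C\,\frac{(\log N)^{11}}N\,\|f\|^2. \tag{35}$$

For each small cluster $T\subset J$, set $z_T=a_{v_T,p_T}-a_{v',p_T}$. Here $v'=v_{T^+}$ if $T$ is not a cell. If $T$ is a cell, $v'$ is whichever of $\pm c_J$ is closer to $v_T$. By (6), (9), and (10), we have $\|z_T\|\le C\nu_T$.

By (26), the function $\sum_{j\in J}\sigma_jh_{w_j}-\sum_Tz_T$ belongs to $A_{c_J}$. Hence $f_W-\sum_Tz_T\in\mathcal E_J$. There are at most 28 terms $z_T$, so (14) follows from (35). ■

## Appendix C

The proof of Lemma 3 glues together functions of $\mathcal H$ by multiplication. We first establish two estimates for products.

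*Lemma 5:* For $L\ge1$,

$$\|\varphi\varphi'\|_{\mathcal H}\le CL^{-3/4}\|\varphi\|_L\|\varphi'\|_L.$$

*Proof:* Write $\varphi=\sum_{m\ge L}P_m$ and $\varphi'=\sum_{m\ge L}P_m'$. The component of degree $2m$ of the product has norm at most $\sum_i[P_i][P_{m-i}']$. We have $m^{5/4}\le C(i^{5/4}+(m-i)^{5/4})$. Moreover, by (25) and the Cauchy–Schwarz inequality,

$$\sum_{m\ge L}[P_m]\le CL^{-3/4}\Big(\sum_{m\ge L}[P_m]^2/\mu_m\Big)^{1/2},$$

and likewise for $\varphi'$. The assertion follows from Young's inequality for the convolution of an $\ell_1$ sequence with an $\ell_2$ sequence. ■

For $v\in S$ and $L\ge1$, with $t=v^Tw$, define

$$\theta(w)=t^{2L}\Big(\frac1L\sum_{i=0}^{L-1}t^{2i}\Big)^2=\sum_lb_lt^{2l}. \tag{36}$$

The coefficients $b_l$ are nonnegative, sum to 1, and vanish outside $[L,3L]$. They satisfy $b_l\le1/L$ and $|b_l-b_{l-1}|\le1/L^2$.

*Lemma 6:* For every $u\in\mathcal H$,

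$$\|\theta u\|_L\le C\big(\|u\|_{\mathcal H}+L^{1/4}|Du(v)|+L^{3/4}|u(v)|\big).$$

*Proof:* Write $u=\sum_mP_m$, with $\sum_m[P_m]^2/\mu_m=\|u\|_{\mathcal H}^2$.

Consider first the terms with $m\ge L$. Multiplication by $t^{2l}$, with $l\le3L$, does not increase the Bombieri norm and multiplies the degree by at most 4. Averaging with the weights $b_l$, we obtain

$$\Big\|\theta\sum_{m\ge L}P_m\Big\|_L\le C\|u\|_{\mathcal H}.$$

Next, use orthonormal coordinates $w=(t,z)$ and write

$$P_m=\alpha_mt^{2m}+t^{2m-1}\beta_m^Tz+Q_m,$$

where $Q_m$ collects the monomials of degree at least two in $z$. For $m=0$, only the first term is present. We have $|\alpha_m|\le[P_m]$, $|\beta_m|\le\sqrt{2m}\,[P_m]$, and $[Q_m]\le[P_m]$.

Let $1\le m<L$. We claim that each of the three functions

$$\theta Q_m,\qquad\alpha_m\theta\,(t^{2m}-1),\qquad\theta\,(t^{2m-1}-t)\,\beta_m^Tz \tag{37}$$

has norm $\|\cdot\|_L$ at most $CmL^{-1/4}[P_m]$. Each is a sum of forms of degree $2i$ with $L\le i\le4L$, and $1/\mu_i\le CL^{5/2}$ in this range. It therefore suffices to bound the Bombieri norm of each form by $mL^{-2}[P_m]$.

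For the first function, consider a monomial of total degree $2m$ and of degree $j\ge2$ in $z$. Multiplication by $t^{2l}$, with $l\ge L$, multiplies its squared norm by

$$\binom{2m}{j}\Big/\binom{2m+2l}{j}\le\Big(\frac m{m+l}\Big)^j\le\Big(\frac mL\Big)^2.$$

Together with $b_l\le1/L$, this gives the required bound.

For the other two functions, the forms are $(b_{i-m}-b_i)\alpha_mt^{2i}$ and $(b_{i-m}-b_{i-1})t^{2i-1}\beta_m^Tz$. The differences of coefficients are at most $m/L^2$ in absolute value, and $[t^{2i-1}\beta_m^Tz]=|\beta_m|/\sqrt{2i}\le[P_m]$. This proves the claim.

By (25), the total contribution of the functions (37) is at most

$$CL^{-1/4}\sum_{m<L}m[P_m]\le CL^{-1/4}\Big(\sum_{m<L}m^2\mu_m\Big)^{1/2}\|u\|_{\mathcal H}\le C\|u\|_{\mathcal H}.$$

What remains of $\theta u$ is $\theta\,(\alpha+t\beta^Tz)$, where $\alpha=\sum_{m<L}\alpha_m$ and $\beta=\sum_{m<L}\beta_m$. Its norm $\|\cdot\|_L$ is at most $C(L^{3/4}|\alpha|+L^{1/4}|\beta|)$. Again by (25),

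$$\sum_{m\ge L}|\alpha_m|\le CL^{-3/4}\|u\|_{\mathcal H},\qquad\sum_{m\ge L}|\beta_m|\le CL^{-1/4}\|u\|_{\mathcal H}.$$

These bounds hold uniformly in $v$, so the series for $u$ can be differentiated term by term on $S$. Thus $\sum_m\alpha_m=u(v)$, and $\sum_m\beta_m$ is the tangential part of $Du(v)$. Substituting these identities gives the assertion. ■

*Proof of Lemma 3:* Let $\Gamma$ be the maximum in (15). Let $r$ be the residual of the projection of $y$ on $\mathcal E_J$, and set $\psi(w)=\langle r,h_w\rangle$. Define

$$Z=\{\varphi\in\mathcal H:\ \varphi(w_j)=0\text{ for }j\notin J,\ D\varphi(c_J)=0\}.$$

By (24), $Z$ corresponds to the elements of $\mathcal R$ that are orthogonal to $\mathcal E_J$.

For a finite-dimensional space $A\subset\mathcal R$, the decrease $e-\operatorname{dist}^2(y,\mathcal E_J+A)$ is the squared norm of the projection of $r$ on $\mathcal E_J+A$. Since $\mathcal L$ is orthogonal to $\mathcal R$, this projection belongs to $\mathcal R$. Consequently,

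$$e-\operatorname{dist}^2(y,\mathcal E_J+A)=\min\{\|r'\|^2:\ r'\in\mathcal R,\ r'\perp\mathcal E_J,\ r'-r\perp A\}. \tag{38}$$

Take first $A=A_v+A_{v'}$, with $v,v'\in V$. We obtain $\varphi_{v,v'}\in Z$ such that

$$\|\varphi_{v,v'}\|_{\mathcal H}\le\sqrt\Gamma,\qquad D\varphi_{v,v'}=D\psi\ \text{ at }\pm v\text{ and }\pm v'. \tag{39}$$

We write $\varphi_v$ for $\varphi_{v,v}$.

Take next $A=\operatorname{span}\{h_v:v\in V\}$. Since $\mathcal L\subset\mathcal E_J$, we have $\operatorname{dist}^2(y,\mathcal E_J+A)\le F(V)$. By (38), it suffices to find $\varphi\in Z$ with

$$\varphi=\psi\ \text{ on }V,\qquad\|\varphi\|_{\mathcal H}\le CK^{29/2}\sqrt\Gamma. \tag{40}$$

All the functions involved are even. In proving (40), we may thus assume that the points of $V$ are distinct up to sign. Cluster them with $\tau=1/(20K^2)$.

*A multiplier for each cluster.* Let $T$ be a cluster, $v=v_T$, $\gamma=\gamma_T$, and $L=\lceil(K\gamma)^{-2}\rceil$. Define $\theta$ by (36).

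On the support of $\omega_{T,\gamma}$, we have $1-t^2\le(K\gamma)^2\le1/400$. Hence $\theta\ge t^{6L}\ge1/C$ there. By (23), the even function $\chi=\omega_{T,\gamma}/\theta^2$, extended by zero, satisfies $\|\chi\|_{(\gamma/K)}\le C$. Moreover, $D\chi(v)=v$.

Apply Lemma 4 to $\sum_i\sigma_ih_{v_i}+(h_{v+sp}-h_v)/s$, which has at most $K+1$ units, and let $s\to0$. For all $\sigma_i$ and $p$, we get

$$\Big|\sum_i\sigma_i\chi(v_i)+p^TD\chi(v)\Big|\le CK^9(K/\gamma)^{3/2}\Big\|\sum_i\sigma_ih_{v_i}+a_{v,p}\Big\|.$$

By the Riesz representation theorem, there exists $\phi\in\mathcal H$ such that

$$\phi=\chi\ \text{ on }V,\qquad D\phi(v)=v,\qquad\|\phi\|_{\mathcal H}\le CK^{12}L^{3/4}.$$

Lemma 6 gives $\|\theta\phi\|_L\le CK^{12}L^{3/4}$.

The function $\chi_T=\theta^2\phi$ equals 1 at the points of $T$ and 0 at the other points of $V$. Writing $\chi_Tu=(\theta\phi)(\theta u)$ and using Lemmas 5 and 6, we obtain, for every $u\in\mathcal H$,

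$$\|\chi_Tu\|_{\mathcal H}\le CK^{12}\Big(\|u\|_{\mathcal H}+\frac{|Du(v_T)|}{(K\gamma_T)^{1/2}}+\frac{|u(v_T)|}{(K\gamma_T)^{3/2}}\Big). \tag{41}$$

If $u\in Z$, then $\chi_Tu\in Z$ by the product rule.

*Gluing.* Define

$$\varphi=\sum_{T\text{ a root}}\chi_T\,\varphi_{v_T}+\sum_{T\text{ not a root}}\chi_T\,\big(\varphi_{v_T}-\varphi_{v_{T^+}}\big). \tag{42}$$

Then $\varphi\in Z$. At a point $v\in V$, only the clusters containing $v$ contribute, and the sum telescopes to $\varphi_v(v)=\psi(v)$.

For a root, $K\gamma_T=1/(20K)$, and $|Du(v_T)|\le\|u\|_{\mathcal H}$ for every $u\in\mathcal H$ by (24). By (39) and (41), the corresponding term of (42) has norm at most $CK^{27/2}\sqrt\Gamma$.

For any other cluster, write $v=v_T$ and $v'=v_{T^+}$, and set

$$u=\varphi_v-\varphi_{v'},\qquad\tilde u=\varphi_{v,v'}-\varphi_{v'}.$$

By (39), we have $Du(v)=D\tilde u(v)$, $D\tilde u(v')=0$, and $\|\tilde u\|_{\mathcal H}\le2\sqrt\Gamma$. Since $|v-v'|\le K\gamma_T$, (6) and (24) imply, for every $p$,

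$$|p^TDu(v)|=\big|p^T\big(D\tilde u(v)-D\tilde u(v')\big)\big|\le C\sqrt\Gamma\,|p|_{v,K\gamma_T}.$$

Thus $|Du(v)|\le C\sqrt\Gamma(K\gamma_T)^{1/2}$ and, taking $p=v$, $|u(v)|\le C\sqrt\Gamma(K\gamma_T)^{3/2}$. By (41), the corresponding term of (42) has norm at most $CK^{12}\sqrt\Gamma$.

There are at most $2K$ clusters, so (40) holds. This completes the proof. ■
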